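# Uniform Semismoothness and Newton's Method for Best Interpolation under Lattice Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best interpolation, with $n$ linear conditions, from a set given by lower and upper bounds in a Hilbert space. The space is assumed to be a vector lattice with a closed positive cone and with $\||x|\|\le c\|x\|$. No maximum principle, strict complementarity or regularity of the bounds is assumed. We prove that the dual equation is uniformly semismooth: around any point, the relative error of the Newton linearization exceeds $\varepsilon\le 1/2$ on at most $\varepsilon^{-1/\gamma}$ dyadic scales, where $\gamma>0$ depends only on $c$ and $n$. If the solution is nondegenerate, a safeguarded Newton method with exact projections converges globally. Once the residual is small enough, $k$ further steps reduce it by the factor $(Kk^{-\gamma})^k$, where $K$ depends only on the conditioning of the dual equation. For the smoothing problem this bound holds from every starting point. The results cover arbitrary obstacles in $H^s$ for $0\le s<3/2$, polyhedra with independent normals, frictionless elastic contact, and linear finite elements on shape-regular meshes. Examples show that the form of the rate is optimal, and that semismoothness can fail for a Lipschitz obstacle in $W^{2,2}$, which is not a lattice.

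**AMS subject classifications.** 49M15, 41A29, 46A40, 49J52, 90C25

## 1 Introduction

We consider the constrained best interpolation problem

$$\text{minimize}\quad \tfrac12\|x-x^0\|^2\qquad\text{subject to}\quad x\in C,\quad Ax=b, \tag{1}$$

where $C$ is a closed convex subset of a real Hilbert space $X$ and $A:X\to\mathbb R^n$ is bounded and linear. Our running example is interpolation between two obstacles:

$$X=H^s(\mathbb R^d),\quad s>d/2,\qquad C=\{x\mid\phi\le x\le\psi\},\qquad Ax=(x(\xi_1),\dots,x(\xi_n)). \tag{2}$$

The duality theory of (1) is well understood for general $C$; see Micchelli and Utreras [14] and Deutsch, Li and Ward [5]. If $b\in\operatorname{ri}AC$, then the equation

$$F(\lambda):=AP_C(x^0+A^*\lambda)=b \tag{3}$$

has a solution $\lambda^*$, and $x^*=P_C(x^0+A^*\lambda^*)$ solves (1). Here $P_C$ is the metric projection.

The numerical theory covers far fewer sets. Irvine, Marin and Smith [12] applied Newton's method to (3) for convex interpolation. Dontchev, Qi and Qi [7, 8] proved superlinear and then quadratic convergence, using the semismooth Newton theory of Kummer [13] and of Qi and Sun [20]. H.-D. Qi [19] treated more general interpolation conditions for the positive cone of $L^2$. His proof rests on the formula $P_C(x)=x_+$ and on a theorem of Ralph about integrals of semismooth functions. He pointed out the gap between the two theories and asked about semismoothness and Newton's method for other sets, in particular polyhedra and strips.

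For a fixed polyhedron, $P_C$ is piecewise affine and a Newton method is available [9]. Ding, Feng and Li [6] have recently dealt with singular Jacobians in that case. The neighbourhood on which the linearization is accurate depends on the polyhedron and on the data. For sets defined by bounds in a function space, Mignot [15] and Haraux [10] proved directional differentiability of $P_C$; see also [22]. This property alone does not give semismoothness.

The work closest to ours is that of Christof and Wachsmuth. In [3] they prove Newton differentiability for unilateral obstacle problems, using pointwise convexity of the solution map, which comes from a maximum principle. In [4] they obtain it in the energy norm for the Laplacian, and also for two continuous, strictly separated obstacles with Laplacians in $L^p$. These theorems give no rate, and mesh independence is observed numerically. For problems in $L^2$ with strict complementarity, Hintermüller and Ulbrich [11] proved mesh independence of any prescribed local linear rate.

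We show that the single inequality $\||x|\|\le c\|x\|$ suffices for semismoothness, and that it yields a uniform rate. Let $X$ be a vector lattice with a closed positive cone in which this inequality holds. Let $C$ be given by bounds in the sense of Definition 2.1, and let $\|A\|\le1$. We find $\gamma=\gamma(c,n)>0$ with the following properties.

* Let $\bar\lambda\in\mathbb R^n$ and $0<\varepsilon\le1/2$. For all but at most $\varepsilon^{-1/\gamma}$ integers $j$,
$$\|F(\lambda)-F(\bar\lambda)-V(\lambda-\bar\lambda)\|\le\varepsilon2^{-j}\quad\text{whenever }\|\lambda-\bar\lambda\|<2^{-j},\ V\in\partial F(\lambda),$$
where $\partial F$ is Clarke's generalized Jacobian (Corollary 3.8 and Proposition 4.1).
* Suppose that the Newton matrices are bounded below by $\sigma>0$ within distance $R$ of $\lambda^*$ (Assumption 4.2). Then the residuals $r_k$ of a safeguarded Newton method satisfy $r_k\le(8\sigma^{-3}k^{-\gamma})^kr_0$ whenever $r_0<\sigma R$ (Theorem 4.6).

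The location of the exceptional scales depends on the problem, but the bound on their number does not. Uniform counts of slow steps are known for scalar monotone concave equations [16], where one can sum the changes of slope. No such monotonicity is available here. Instead we bisect a range of scales and use the lattice operations to gain a fixed factor on one part. The passage from a fixed gain to a power estimate, and the averaging in Lemma 3.1, are familiar from the martingale theory of uniformly convex spaces [18].

As in [19], we take $P_C$ as given and count iterations on (3). Evaluating $P_C$ may itself be an obstacle problem, for which active set methods need not be mesh independent [17].

Section 2 describes the sets and their generalized derivatives. Section 3 proves the main estimate. Section 4 analyses Newton's method and gives three examples that mark the limits of the theory. Section 5 lists some remaining questions.

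## 2 Boxes in Hilbert Space

**Definition 2.1** *Let $c\ge1$. A **$c$-lattice** is a real Hilbert space $X$ which is a vector lattice, has a closed positive cone, and satisfies $\||x|\|\le c\|x\|$ for all $x$. An element $y$ lies **between** $u$ and $u'$ if $u\wedge u'\le y\le u\vee u'$. A **box** is a nonempty closed set that contains every element lying between two of its points.*

Boxes are convex. We do not require the norm to be monotone on the positive cone, which would exclude $H^1$. Nor do we require the lattice operations to be continuous. Three elementary facts will be used repeatedly.

**(F1)** We have $\|x_\pm\|\le c\|x\|$. If $u$ and $u'$ are within distance $\rho$ of $\delta$, then $u\vee u'$ and $u\wedge u'$ are within $2c\rho$ of $\delta$. This follows from $2(u\vee u')=u+u'+|u-u'|$.

**(F2)** Let $\ell$ be affine and nonnegative on a box containing $u$ and $u'$. If $y$ lies between $u$ and $u'$, then $\ell(y)\le\ell(u)+\ell(u')$. Indeed, $u+u'-y$ also lies between them.

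**(F3)** If $(y_k)$ is bounded, $|y_k-y|\le e_k$ and $e_k\to0$, then $y_k\rightharpoonup y$. Indeed, the positive cone is weakly closed, so $y$ is the only weak cluster point.

The main examples are the following. In each of them the scalar product may be replaced by any equivalent one, which changes $c$ by at most the ratio of the equivalence constants.

(a) The spaces $L^2$, $H^1(\Omega)$ and $H^s(\mathbb R^d)$ with $0\le s<3/2$ are $c$-lattices. For $1<s<3/2$ this is the theorem of Bourdaud and Meyer [2] that $x\mapsto|x|$ is bounded on $H^s$. Every nonempty set $\{\phi\le x\le\psi\text{ a.e.}\}$ with measurable, extended-valued $\phi,\psi$ is a box.

(b) Continuous piecewise linear finite elements, with the nodal order and the $H^1$ norm, form a $c$-lattice. The constant depends only on the space dimension and the shape regularity. This is because, on each simplex, the squared norm is equivalent to a weighted sum of squared nodal values and squared nodal differences.

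(c) Let $G:X\to Y$ be a bounded linear map onto a $c$-lattice, with pseudoinverse $G^\dagger$, and let $D\subset Y$ be a box. Order $\ker G$ by the coordinates in an orthonormal basis, and order $(\ker G)^\perp$ through $G$. With the product order, $X$ is a $c\|G\|\|G^\dagger\|$-lattice and $G^{-1}(D)$ is a box.

Construction (c) covers polyhedra with linearly independent normals, with $c$ controlled by the condition number of their Gram matrix. It covers bounds on either $x^{(m-1)}$ or $x^{(m)}$ in $W^{m,2}$ of a bounded interval, hence monotone and convex interpolation in $W^{2,2}$. It also covers frictionless contact in linear elasticity, in the usual situation where the energy is coercive and the normal trace maps onto $H^{1/2}$ of the contact boundary.

From now on, $C$ is a box in a $c$-lattice. For $x\in C$ let $\mathcal R(x)=\bigcup_{\tau>0}\tau(C-x)$ be the cone of feasible directions. It is an increasing union of boxes. For $v$ in the normal cone $N_C(x)$, put

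$$U(x)=\{w\mid |w|\in\mathcal R(x)\},\qquad L(x)=\{w\mid -|w|\in\mathcal R(x)\},$$

$$I(x)=\mathcal R(x)\cap-\mathcal R(x),\qquad J(x,v)=\operatorname{span}(\mathcal R(x)\cap v^\perp).$$

Informally, the elements of $U$, $L$ and $I$ vanish on the upper contact set, on the lower one, and on both, respectively. Those of $J$ vanish where the multiplier is nonzero. Recall that an *ideal* is a subspace which contains $u$ whenever it contains some $w$ with $|u|\le|w|$.

**Lemma 2.2** *The four sets above are ideals, and $I(x)=U(x)\cap L(x)\subset J(x,v)\subset v^\perp$. Moreover,*

$$(x'-x)_+\in U(x)\cap L(x')\qquad\text{for all }x,x'\in C. \tag{4}$$

**Proof.** The convex cone $\mathcal R(x)$ contains everything between two of its points. This gives the assertions about $U$, $L$ and $I$. The inclusions hold because $\langle v,\cdot\rangle\le0$ on $\mathcal R(x)$. Relation (4) follows from $x\vee x',\,x\wedge x'\in C$.

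Let $K_0=\mathcal R(x)\cap v^\perp$, so that $J=K_0-K_0$. By (F2), $K_0$ contains everything between two of its points. Let $w\in K_0$ and $0\le u\le|w|$. Then $u=u\wedge w_++u\wedge w_-$, and both $u\wedge w_+$ and $-(u\wedge w_-)$ lie between $0$ and $w$. Hence $u\in J$. If $|u|\le|w-w'|$ with $w,w'\in K_0$, the Riesz decomposition property writes each of $u_\pm$ as a sum of two such elements. So $J$ is an ideal. $\square$

For a subspace $S$, we write $P_S$ for the orthogonal projection onto its closure.

**Definition 2.3** *Let $x=P_C(z)$ and $v=z-x$. A self-adjoint operator $Q$ is **admissible at $z$** if $P_{I(x)}\preceq Q\preceq P_{J(x,v)}$.*

Let $x'=P_C(z')$ and $v'=z'-x'$, and define

$$E(z,z'):=\operatorname{dist}(x'-x,I(x'))+\|P_{J(x',v')}(v'-v)\|.$$

An operator $Q$ admissible at $z'$ is the identity on $I(x')$ and vanishes on $J(x',v')^\perp$. Therefore

$$\|P_C(z')-P_C(z)-Q(z'-z)\|=\|(\mathrm{Id}-Q)(x'-x)-Q(v'-v)\|\le E(z,z'). \tag{5}$$

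The next statement is essentially known [10, 15, 22]. We verify its hypothesis in our setting.

**Proposition 2.4** *The map $P_C$ is directionally differentiable. For all $z$ and $h$ there is an operator $Q$, admissible at $z$, with $P_C'(z;h)=Qh$.*

**Proof.** Let $\mathcal T=\overline{\mathcal R(x)}$ and $K=\mathcal T\cap v^\perp$. The Haraux–Mignot theorem states that $P_C'(z;h)=P_K(h)$, provided that $K_0=\mathcal R(x)\cap v^\perp$ is dense in $K$.

Let $\delta_k\in\mathcal R(x)$ tend to $\delta$, and let $y$ lie between $0$ and $\delta$. The bounded sequence $y_k=y_+\wedge(\delta_k)_+-y_-\wedge(\delta_k)_-$ lies in $\mathcal R(x)$ and satisfies $|y_k-y|\le2|\delta_k-\delta|$. By (F3), $y_k\rightharpoonup y$, so $y\in\mathcal T$.

Now take $y=\delta\in K$. Then $\delta-y_k$ lies between $0$ and $\delta$, hence in $\mathcal T$. The numbers $\langle v,y_k\rangle$ and $\langle v,\delta-y_k\rangle$ are nonpositive with sum zero, so $y_k\in K_0$. As $K_0$ is convex, this proves density.

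Finally, $h-P_K(h)$ is orthogonal to $P_K(h)$ and to $I(x)$. So we may take $Q=P_S$ with $S=I(x)+\mathbb RP_K(h)$. $\square$

**Illustration to the positive cone of $L^2$.** Here $P_I$ and $P_J$ are multiplication by the indicators of $\{z>0\}$ and $\{z\ge0\}$. Thus $AP_IA^*$ and $AP_JA^*$ are the two Newton matrices of [19, Section 4.1].

## 3 Uniform Semismoothness of the Projection

Fix $z\in X$, and let $x=P_C(z)$ and $v=z-x$. A *chain* is a finite sequence

$$z_j=z+t_jh_j,\qquad\|h_j\|\le1,\qquad0<t_{j+1}\le t_j/2.$$

We write

$$x_j=P_C(z_j),\quad v_j=z_j-x_j,\quad\delta_j=(x_j-x)/t_j,\quad\eta_j=(v_j-v)/t_j,$$

and denote by $U_j,L_j,I_j,J_j$ the ideals at $(x_j,v_j)$. Then $\delta_j+\eta_j=h_j$. Both terms have norm at most $1$, since $P_C$ and $\mathrm{Id}-P_C$ are nonexpansive. Also

$$E(z,z_j)/t_j=\operatorname{dist}(\delta_j,I_j)+\|P_{J_j}\eta_j\|. \tag{6}$$

A chain is *$\rho$-coherent* if

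$$t_{j+1}\le\rho t_j,\qquad\|\delta_i-\delta_j\|\le\rho,\qquad\|\eta_i-\eta_j\|\le\rho\qquad\text{for all }i,j.$$

This property passes to subchains. We first extract a coherent subchain, and then estimate the two terms of (6) along it.

### 3.1 Difference Quotients

**Lemma 3.1** *Any sequence of $2^\nu$ vectors of norm at most $M$ in a Hilbert space has two adjacent blocks whose averages differ by at most $2M/\sqrt\nu$.*

**Proof.** The averages over dyadic blocks form a martingale with $\nu$ orthogonal increments. Their mean squares have sum at most $M^2$. Each value of an increment is half the difference between the averages over two adjacent blocks. $\square$

In this subsection we translate $C$ and $z$ so that $x=0$. The boxes $C/t_j$ then increase with $j$, and $\pi(y):=-\langle v,y\rangle$ is nonnegative on them. With $h=h_1$, put

$$\Phi_i(y)=\tfrac12\|y-h\|^2+\pi(y)/t_i,\qquad m_{ij}=\min_{y\in C/t_j}\Phi_i(y),$$

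and let $y_{ij}$ be the minimizer. Then $y_{jj}=P_C(z+t_jh)/t_j$. The numbers $m_{ij}$ lie in $[0,1/2]$, increase with $i$ and decrease with $j$. The *gap* of a block of indices $B=\{a,\dots,a'\}$ is

$$G(B)=m_{a'a}-m_{aa'}.$$

Let $\beta=y_{aa'}$ and $\ell(y)=\langle\nabla\Phi_a(\beta),y-\beta\rangle$. For $i\in B$ we have

$$\Psi_i(y):=\Phi_i(y)-m_{aa'}=\tfrac12\|y-\beta\|^2+\ell(y)+\Big(\frac1{t_i}-\frac1{t_a}\Big)\pi(y). \tag{7}$$

All three terms on the right are nonnegative on $C/t_{a'}$. In particular,

$$\|y_{jj}-\beta\|^2\le2G(B)\qquad\text{for }j\in B. \tag{8}$$

**Lemma 3.2** *Let $\nu=\lceil1024c^4\rceil$ and $m=2^{\nu+1}$. If $B$ is divided into $m$ consecutive nonempty blocks $B_r=\{a_r,\dots,a_r'\}$, then $G(B_r)\le\frac{15}{16}G(B)$ for some $r$.*

**Proof.** Suppose not. Put $G=G(B)$, $\alpha=y_{a'a}$ and $u_r=y_{a_ra_r'}$. Since $m_{aa'}\le m_{a_ra_r'}\le m_{a_r'a_r}\le m_{aa'}+G$, we have

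$$\Psi_{a'}(\alpha)=G,\qquad\Psi_{a_r}(u_r)\le G/16,\qquad\Psi_{a_r'}>15G/16\ \text{ on }C/t_{a_r}. \tag{9}$$

We construct a point that violates the last inequality.

By (7) and (9), $\|u_r-\alpha\|\le2\sqrt G$. Apply Lemma 3.1 in $X\times X$ to the pairs $((u_r-\alpha)_+,(u_r-\alpha)_-)$ with $r$ even. We obtain an odd index $q$, an average $(f,g)$ of pairs with $r<q$, and an average $(f',g')$ of pairs with $r>q$, such that

$$\|f-f'\|+\|g-g'\|\le8c\sqrt{G/\nu}\le\sqrt G/(4c).$$

The corresponding averages of the $u_r$ are $u=\alpha+f-g$ and $u'=\alpha+f'-g'$. Define

$$y=\alpha+f\wedge f'-g\wedge g'.$$

The elements $\alpha-g$ and $\alpha+f$ are averages of $\alpha\wedge u_r$ and $\alpha\vee u_r$ with $r<q$. They belong to $C/t_{a_q}$, and $y$ lies between them. Hence $y\in C/t_{a_q}$. We now estimate the three terms of $\Psi_{a_q'}(y)$.

First, $y-u=(g-g')_+-(f-f')_+$ has norm at most $\sqrt G/4$. So

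$$\tfrac12\|y-\beta\|^2\le\|y-u\|^2+\|u-\beta\|^2\le3G/16.$$

Second, $y-\alpha=(f\wedge f'-g)\vee(f\wedge f'-g')\le(f-g)\vee(f'-g')$, and similarly $y-\alpha\ge(f-g)\wedge(f'-g')$. Thus $y$ lies between $u$ and $u'$, and (F2) gives $\ell(y)\le2G/16$.

Third, $y$ lies between $\alpha-g'$ and $\alpha+f'$, which belong to $C/t_{a'}$. By (F2), $\pi(y)\le\pi(\alpha)+\pi(u')$. The coefficient $1/t_{a_q'}-1/t_a$ is at most $\frac12(1/t_{a'}-1/t_a)$, and it is at most $1/t_{a_r}-1/t_a$ for $r>q$. By (9), the third term is at most $G/2+G/16$.

Altogether $\Psi_{a_q'}(y)\le14G/16$, which contradicts (9). $\square$

**Proposition 3.3** *There is $p_1=p_1(c)$ with the following property. Let $0<\rho\le1/2$. Every chain with at least $N\rho^{-p_1}$ members and $\operatorname{diam}\{h_j\}\le\rho/8$ has a $\rho$-coherent subchain with $N$ members.*

**Proof.** Let $l$ be the least integer with $(15/16)^l\le(\rho/8)^2$, and let $\kappa=\lceil\log_2(1/\rho)\rceil$. For a suitable $p_1(c)$ we have $\kappa m^l\le\rho^{-p_1}$.

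Start with the first $N\kappa m^l$ indices and apply Lemma 3.2 $l$ times, with equal parts. This gives a block of $N\kappa$ indices with $2G\le(\rho/8)^2$. Since $\|\delta_j-y_{jj}\|\le\|h_j-h\|$, inequality (8) gives $\|\delta_j-\beta\|\le\rho/4$ on this block. Hence $\|\delta_i-\delta_j\|\le\rho/2$ and $\|\eta_i-\eta_j\|\le\rho$ there. Keep every $\kappa$th index. $\square$

### 3.2 Contact Sets

For an integer $r\ge1$ we set

$$\vartheta=\Big(1-\frac1{4c^2}\Big)^{1/2},\qquad\zeta=\vartheta^r+(2c)^{10r}\rho.$$

For $j<l$ let $\Delta_{jl}=(x_j-x_l)/t_j=\delta_j-(t_l/t_j)\delta_l$. In a $\rho$-coherent chain, $\Delta_{jl}$ is within $2\rho$ of every $\delta_i$. By (4),

$$(\Delta_{jl})_+\in U_l\cap L_j,\qquad(\Delta_{jl})_-\in U_j\cap L_l. \tag{10}$$

**Lemma 3.4** *A $\rho$-coherent chain with $2^r$ members has an index $k$ with $\operatorname{dist}(\delta_k,U_k)\le\zeta$. The same statement holds with $L_k$ in place of $U_k$.*

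**Proof.** Let $\delta=\delta_1$. For $1\le i<2^r$ define

$$g_i=\bigvee_{j\le i}\ \bigwedge_{l>i}\Delta_{jl}.$$

Forming the suprema and infima in pairs, we get from (F1) that $\|g_i-\delta\|\le\rho':=2(2c)^{2r}\rho$. For $k\le i$ we have $(g_i)_-\le\sum_{l>i}(\Delta_{kl})_-$. For $k>i$ we have $(g_i)_+\le\sum_{j\le i}(\Delta_{jk})_+$. So (10) gives

$$(g_i)_-\in U_k\quad(k\le i),\qquad(g_i)_+\in U_k\quad(k>i). \tag{11}$$

For a dyadic block $B$, let $U_B=\bigcap_{k\in B}U_k$ and $d(B)=\operatorname{dist}(\delta,U_B)\le1$. Let $B'$ and $B''$ be the halves of $B$, and let $i$ be the last index of $B'$. Take $g\in U_B$ and put $w=g_i-g$. Since $w_\pm\le(g_i)_\pm+|g|$, relation (11) shows that $w_-\in U_{B'}$ and $w_+\in U_{B''}$.

We have $\|w\|^2=\langle w,w_+\rangle-\langle w,w_-\rangle$. Hence $|\langle w,\hat w\rangle|\ge\|w\|^2/2$ for some $\hat w\in\{w_+,w_-\}$. As $\|\hat w\|\le c\|w\|$, there is $\tau\in\mathbb R$ with $\|w-\tau\hat w\|\le\vartheta\|w\|$. The element $g+\tau\hat w$ belongs to $U_{B'}$ or $U_{B''}$, and its distance from $\delta$ is at most $\vartheta\|\delta-g\|+2\rho'$. Taking the infimum over $g$ gives

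$$\min\{d(B'),d(B'')\}\le\vartheta\,d(B)+2\rho'.$$

After $r$ bisections we reach an index $k$ with $\operatorname{dist}(\delta_k,U_k)\le\vartheta^r+2r\rho'+\rho\le\zeta$. Reversing the order of $X$ exchanges $U$ and $L$, and gives the second statement. $\square$

The two contact sets may touch. The next lemma combines the two approximations without using a cutoff function.

**Lemma 3.5** *In a $\rho$-coherent chain, every index $k>1$ satisfies*

$$\operatorname{dist}(\delta_k,I_k)\le4c^2\max\{\operatorname{dist}(\delta_k,U_k),\ \operatorname{dist}(\delta_k,L_k),\ 2\rho\}.$$

**Proof.** For $g\in U_k$ and $g'\in L_k$ put

$$y=(g\wedge\delta_k)\vee(g'\wedge\Delta_{1k}).$$

The quotient of $X$ by an ideal is a vector lattice, and the quotient map preserves the lattice operations. By (4) and (10), in $X/U_k$ we have $g=0$, $\delta_k\ge0$ and $\Delta_{1k}\le0$. In $X/L_k$ we have $g'=0$, $\delta_k\le0$ and $\Delta_{1k}\ge0$. In both quotients $y=0$, so $y\in I_k$. Two applications of (F1) bound $\|y-\delta_k\|$ as required. $\square$

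### 3.3 Multipliers

**Lemma 3.6** *A $\rho$-coherent chain with $2^{r+1}$ members has an index $k$ with $\|P_{J_k}\eta_k\|\le2c\zeta+\rho$.*

**Proof.** Suppose not, and let $\eta=\eta_1$. Then each $J_k$ contains a unit vector $w$ with $\langle\eta,w\rangle>2c\zeta$. Taking $w_+/c$ or $w_-/c$, we find $w_k\in J_k$ with $w_k\ge0$, $\|w_k\|\le1$ and $|\langle\eta,w_k\rangle|>\zeta$. Keep $N=2^r$ indices for which the sign is the same. After replacing $\eta$ by $-\eta$ if necessary, we have $\langle\eta,w_k\rangle>\zeta$ for all of them.

If $k<l$ and $u\in J_k\cap J_l$, then $u$ is orthogonal to $v_k-v_l=t_k\eta_k-t_l\eta_l$. Hence $|\langle\eta_k,u\rangle|\le\rho\|u\|$, and

$$|\langle\eta,u\rangle|\le2\rho\|u\|\qquad\text{for }u\in J_k\cap J_l. \tag{12}$$

For each dyadic block $B$ of size $2^i$ we construct $w_B$ with

$$0\le w_B\le\sum_{k\in B}w_k,\qquad\|w_B\|\le(2\vartheta)^i.$$

We start from $w_{\{k\}}=w_k$. Let $w'$ and $w''$ be the elements for the halves $B'$ and $B''$, with norms at most $M=(2\vartheta)^{i-1}$.

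* If $\|w'-w''\|\ge M/c$, put $w_B=w'+w''$. The parallelogram law gives $\|w_B\|\le2\vartheta M$.
* Otherwise put $w_B=|w'-w''|=w'+w''-2(w'\wedge w'')$. Then $\|w_B\|\le M\le2\vartheta M$.

It remains to control the value of $\eta$ at $w'\wedge w''$. Let $S_k'$ and $S_l''$ be the partial sums of the $w_j$ over $B'$ and $B''$, with empty sums equal to zero. For $k\in B'$ and $l\in B''$ set

$$Y_{kl}=w'\wedge w''\wedge S_k'\wedge S_l'',\qquad u_{kl}=Y_{kl}-Y_{k-1,l}-Y_{k,l-1}+Y_{k-1,l-1}.$$

Then $\sum_{k,l}u_{kl}=w'\wedge w''$ by telescoping. Also $|u_{kl}|\le w_k\wedge w_l$, so $u_{kl}\in J_k\cap J_l$. By (F1), $\|u_{kl}\|\le16c^2N$. Thus (12) gives $|\langle\eta,u_{kl}\rangle|\le32c^2N\rho$.

Each pair $k<l$ occurs for just one block. For the block $B$ of all $N$ indices we conclude that

$$N\vartheta^r\ge\langle\eta,w_B\rangle>N\zeta-32c^2N^3\rho.$$

Since $32c^2N^2\le(2c)^{10r}$, this contradicts the definition of $\zeta$. $\square$

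### 3.4 Counting the Scales

We can now prove the main result.

**Theorem 3.7** *For every $c\ge1$ there is $p=p(c)\ge1$ with the following property. Let $C$ be a box in a $c$-lattice $X$, let $z\in X$ and let $0<\varepsilon\le1/2$. Every chain at $z$ with at least $\varepsilon^{-p}$ members and $\operatorname{diam}\{h_j\}\le\varepsilon^p$ has an index $k$ with*

$$E(z,z_k)\le\varepsilon t_k.$$

**Proof.** Let $r$ be the least integer with $\vartheta^r\le\varepsilon/(14c^2)$, and let $\rho=(2c)^{-10r}\varepsilon/(14c^2)$. Then $2\rho\le\zeta\le\varepsilon/(7c^2)$. The ratio $r/\log(1/\varepsilon)$ is bounded in terms of $c$. Hence there is $p(c)$ such that both $8/\rho$ and $2^{r+2}\rho^{-p_1}$ are at most $\varepsilon^{-p}$.

Proposition 3.3 gives a $\rho$-coherent subchain with $2^{r+2}$ members. By Lemma 3.4, fewer than $2^r$ of them have $\operatorname{dist}(\delta_k,U_k)>\zeta$, and likewise for $L_k$. By Lemma 3.6, fewer than $2^{r+1}$ have $\|P_{J_k}\eta_k\|>2c\zeta+\rho$. So some index $k$, other than the first, is in none of these three groups. By (6) and Lemma 3.5,

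$$E(z,z_k)/t_k\le4c^2\zeta+2c\zeta+\rho\le\varepsilon.\qquad\square$$

**Corollary 3.8** *Let $C$ be a box in a $c$-lattice $X$, let $z\in X$, and let $T$ be a linear map from a normed space into $X$ with $\|T\|\le1$. Put*

$$\omega_j=2^j\sup\{E(z,z+Tu)\mid\|u\|\le2^{-j}\},\qquad j\in\mathbb Z.$$

*If $T$ is compact, then $\omega_j\to0$ as $j\to\infty$. If $T$ has rank at most $n$, then*

$$\#\{j\in\mathbb Z\mid\omega_j>\varepsilon\}\le\varepsilon^{-1/\gamma}\quad\text{for }0<\varepsilon\le\tfrac12,\qquad\gamma:=\frac1{(p+3)(n+1)}. \tag{13}$$

**Proof.** Cover the image of the unit ball by $M$ sets of diameter at most $\varepsilon^p$. For each $j$ with $\omega_j>\varepsilon$, choose $h_j$ in this image with $E(z,z+2^{-j}h_j)>\varepsilon2^{-j}$. By Theorem 3.7, each of the sets receives fewer than $\varepsilon^{-p}$ indices. So there are at most $M\varepsilon^{-p}$ such indices in all. If the rank is at most $n$, we can take $M\le(5\varepsilon^{-p})^n\le\varepsilon^{-(p+3)n}$. $\square$

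**Illustration to obstacle problems.** Let $T$ be the compact map that sends a load in $L^2$ of a bounded domain to the unconstrained solution. Then (5) and Corollary 3.8 give Newton differentiability of the solution map in the energy norm, with any admissible operator as derivative. This applies to the bilateral problem of [4] with arbitrary measurable obstacles and a nonempty feasible set. It also applies to the elastic contact problem of Section 2.

## 4 Newton's Method and Convergence Analysis

### 4.1 Newton's Method

We treat interpolation and smoothing together. For $\mu\ge0$, let

$$x(\lambda)=P_C(x^0+A^*\lambda),\qquad F(\lambda)=Ax(\lambda)+\mu\lambda.$$

For $\mu=0$ the equation $F(\lambda)=b$ is (3). For $\mu>0$ it has a unique solution $\lambda^*$, and $x(\lambda^*)$ minimizes $\|x-x^0\|^2+\mu^{-1}\|Ax-b\|^2$ over $C$. We scale the data so that $\|A\|^2+\mu\le1$. Then $F$ is the gradient of a convex function and is $1$-Lipschitz [14].

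Let $\mathcal V(\lambda)$ consist of the elements of $\partial F(\lambda)$ and of all matrices $AQA^*+\mu\,\mathrm{Id}$ with $Q$ admissible at $x^0+A^*\lambda$. These matrices are symmetric, with eigenvalues in $[0,1]$. Newton's method is

$$\lambda^+=\lambda-V^{-1}(F(\lambda)-b),\qquad V\in\mathcal V(\lambda). \tag{14}$$

The choice $Q=P_{I(x(\lambda))}$ requires only linear problems, in which the current contact set is held fixed.

**Proposition 4.1** *Let $C$ be a box in a $c$-lattice and let $\bar\lambda\in\mathbb R^n$. Define $\omega_j$ as in Corollary 3.8, with $z=x^0+A^*\bar\lambda$ and $T=A^*$. Then*

$$\|F(\lambda)-F(\bar\lambda)-V(\lambda-\bar\lambda)\|\le\omega_j2^{-j}\quad\text{whenever }\|\lambda-\bar\lambda\|<2^{-j},\ V\in\mathcal V(\lambda). \tag{15}$$

*In particular, $F$ is semismooth everywhere.*

**Proof.** For $V=AQA^*+\mu\,\mathrm{Id}$, use (5). If $F$ is differentiable at $\lambda$, Proposition 2.4 gives, for each $u$, an admissible $Q$ with

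$$F'(\lambda)u=AQA^*u+\mu u. \tag{16}$$

Taking $u=\lambda-\bar\lambda$ proves (15) for $V=F'(\lambda)$. Limits and convex combinations give it for all of $\partial F(\lambda)$. Finally, $F$ is directionally differentiable and $\omega_j\to0$, which is semismoothness in the sense of [20]. $\square$

### 4.2 Regularity

**Assumption 4.2** *The equation $F(\lambda)=b$ has a solution $\lambda^*$, and there are $\sigma\in(0,1]$ and $R\in(0,\infty]$ such that*

$$AP_{I(x(\lambda))}A^*+\mu\,\mathrm{Id}\succeq\sigma\,\mathrm{Id}\qquad\text{whenever }\|\lambda-\lambda^*\|<R.$$

By Definition 2.3 and (16), every $V\in\mathcal V(\lambda)$ then satisfies $V\succeq\sigma\,\mathrm{Id}$ on this ball. For $\mu>0$ the assumption always holds, with $\sigma=\mu$ and $R=\infty$. For $\mu=0$ it follows from a condition at the solution alone.

**Lemma 4.3** *Let $C$ be a box in a $c$-lattice and let $\mu=0$. Suppose that (1) is feasible and that its solution is nondegenerate, in the sense that $A\,I(x^*)=\mathbb R^n$. Then Assumption 4.2 holds for some $\sigma$ and $R$.*

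**Proof.** Nondegeneracy gives $b\in\operatorname{int}AC$, so $\lambda^*$ exists and $x(\lambda^*)=x^*$.

We claim that $\operatorname{dist}(w,I(x_k))\to0$ whenever $w\in I(x^*)$ and $x_k\to x^*$ in $C$. It suffices to treat $w\ge0$ with $x^*\pm w\in C$, and a subsequence with $\sum\|x_k-x^*\|<\infty$. Put $e_i=\sum_{k\ge i}|x_k-x^*|$ and $w_i=(w-e_i)_+$. For $k\ge i$, the element $x_k\pm w_i$ lies between $x_k$ and $x^*\pm w$. Hence $w_i\in I(x_k)$. By (F3), $w_i\rightharpoonup w$, so finite convex combinations of the $w_i$ approximate $w$ in norm. Each such combination lies in $I(x_k)$ for all large $k$, which proves the claim.

Apply the claim to $n$ elements of $I(x^*)$ whose images form a basis of $\mathbb R^n$. For $x\in C$ near $x^*$, it shows that $A$ has a right inverse with range in $I(x)$ and with uniformly bounded norm. This bounds $AP_{I(x)}A^*$ from below. $\square$

**Theorem 4.4** *Let $C$ be a box in a $c$-lattice and let Assumption 4.2 hold. From every starting point close enough to $\lambda^*$, the method (14) is well defined and converges Q-superlinearly to $\lambda^*$.*

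**Proof.** Take $\bar\lambda=\lambda^*$ in (15). If $\|\lambda-\lambda^*\|<R$ and $2^{-j-1}\le\|\lambda-\lambda^*\|<2^{-j}$, then

$$\|\lambda^+-\lambda^*\|\le2\sigma^{-1}\omega_j\|\lambda-\lambda^*\|. \tag{17}$$

The assertion follows because $\omega_j\to0$. $\square$

**Illustration to problem (2).** Let $d\in\{1,2\}$ and $d/2<s<3/2$, and let the nodes be distinct. Suppose that the problem is feasible, that $\phi$ is upper and $\psi$ is lower semicontinuous, and that $\phi(\xi_i)<b_i<\psi(\xi_i)$. Since $x^*$ is continuous, $I(x^*)$ contains a smooth bump at each node. So $x^*$ is nondegenerate and Theorem 4.4 applies, whatever the contact set looks like.

### 4.3 Globalization and the Uniform Rate

The neighbourhood in Theorem 4.4 depends on the position of the exceptional scales. A safeguard lets the iteration pass through them. We use gradient steps for this purpose; similar safeguards appear in [1].

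**Algorithm 4.5** *(Safeguarded Newton method)*

*(S.0) Choose $\lambda^0\in\mathbb R^n$ and set $k=0$.*

*(S.1) Let $r_k=\|F(\lambda^k)-b\|$. Stop if $r_k=0$.*

*(S.2) Choose $V\in\mathcal V(\lambda^k)$. If $V$ is nonsingular and the point $\lambda^+$ of (14) has residual at most $r_k/2$, let $\lambda^{k+1}=\lambda^+$. Otherwise let $\lambda^{k+1}=\lambda^k-F(\lambda^k)+b$.*

*(S.3) Increase $k$ by one and go to (S.1).*

Each iteration uses at most two new evaluations of $P_C$.

**Theorem 4.6** *Let $C$ be a box in a $c$-lattice, let $\|A\|^2+\mu\le1$, and let Assumption 4.2 hold.*

*(i) For every $\lambda^0$, Algorithm 4.5 either stops at $\lambda^*$ or converges to it Q-superlinearly.*

*(ii) If $r_0<\sigma R$, then, with $\gamma=\gamma(c,n)$ from (13),*

$$\sigma\|x(\lambda^k)-x(\lambda^*)\|\le r_k\le\big(8\sigma^{-3}k^{-\gamma}\big)^k\,r_0\qquad\text{for all }k\ge1. \tag{18}$$

*For $\mu>0$, estimate (18) holds with $\sigma=\mu$ from every starting point.*

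**Proof.** The derivative of $\Theta(\lambda)=\lambda-F(\lambda)+b$ is symmetric wherever it exists. Its eigenvalues lie in $[0,1]$, and they lie in $[0,1-\sigma]$ on the ball of Assumption 4.2. So $\Theta$ is nonexpansive, and it is a $(1-\sigma)$-contraction of that ball into itself. The residual at $\lambda$ equals $\|\lambda-\Theta(\lambda)\|$, so $r_k$ never increases.

If infinitely many Newton steps are accepted, then $r_k\to0$. Otherwise the algorithm eventually becomes the gradient method for a convex function that has a minimizer and a $1$-Lipschitz gradient. Each step then lowers this function by at least $r_k^2/2$, so again $r_k\to0$.

Put $e_k=\|\lambda^k-\lambda^*\|$. Monotonicity of $F$ along rays from $\lambda^*$ gives $r_k\ge\sigma\min\{e_k,R\}$. Once $r_k<\sigma R$, the iterates therefore stay in the ball, and

$$\sigma e_k\le r_k\le e_k,\qquad r_{k+1}\le(1-\sigma/2)r_k. \tag{19}$$

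Define $j(k)$ by $2^{-j(k)-1}\le e_k<2^{-j(k)}$. By (17) and (19), the Newton point has residual at most $2\sigma^{-2}\omega_{j(k)}r_k$. It is accepted for all large $k$, and (17) proves (i).

For (ii), let $q_k=r_{k+1}/r_k\le1$. The Newton point is accepted whenever $2\sigma^{-2}\omega_{j(k)}\le1/2$. Hence in all cases $q_k\le4\sigma^{-2}\omega_{j(k)}$. By (19), each value of $j(k)$ occurs at most $1+(2/\sigma)\ln(2/\sigma)\le D:=4/\sigma^2$ times. So (13) gives

$$\#\{k\mid q_k>4\sigma^{-2}\varepsilon\}\le D\varepsilon^{-1/\gamma}\qquad\text{for all }\varepsilon>0,$$

the set being empty when $\varepsilon>1/2$. The $i$th largest of $q_0,\dots,q_{k-1}$ is thus at most $4\sigma^{-2}(D/i)^\gamma$. Since $k!\ge(k/\mathrm e)^k$, we obtain

$$r_k/r_0\le\big(4\sigma^{-2}(\mathrm eD/k)^\gamma\big)^k.$$

Finally, $(\mathrm eD)^\gamma\le2/\sigma$ because $\gamma\le1/8$, and $\|x(\lambda^k)-x(\lambda^*)\|\le e_k$. $\square$

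Under the hypothesis of (ii), a relative residual $\varepsilon$ is reached in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations, with a constant that depends only on $c$, $n$ and $\sigma$. For smoothing with $n$ uniformly bounded functionals and a fixed parameter $\mu$, one bound therefore serves for all obstacles, all data and all meshes of a given shape regularity.

### 4.4 Limits of the Theory

The first example shows that the form of (18) cannot be improved. In particular, no order of convergence above one can be guaranteed.

**Example 4.7** Let $C$ be the positive cone of $\ell^2$, let $\mu=0$, and let $Ax=\sum_{j\ge0}a_jx_j$ with $a_0=2^{-1/2}$ and $a_j=1/(2j)$ for $j\ge1$. Put $\tau_0=-1$, $\tau_1=1/4$ and $\tau_{j+1}=a_j^2\tau_j/2$ for $j\ge1$. With $x_j^0=-\tau_ja_j$ and $b=1/2$ we have

$$F(\lambda)=\sum_{j\ge0}a_j^2(\lambda-\tau_j)_+,\qquad\lambda^*=0,\qquad\sigma=\tfrac12,\qquad R=1.$$

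If $\lambda>\tau_j$ for some $j\ge1$, then

$$\lambda^+=\frac{V\lambda-F(\lambda)+b}{V}\ge a_j^2\tau_j>\tau_{j+1}.$$

The gradient step gives a point at least as large. Starting from $\lambda^0=1/3$, we get $r_k\ge\tau_{k+1}/2=8^{-k-1}(k!)^{-2}$.

The second example shows that the exponent $p$ in Theorem 3.7 must tend to infinity with $c$.

**Example 4.8** Let $0<s<1/2$ and $\theta=\sin\pi s$. The matrix $T_{ki}=1/(\pi(k-i-\frac12))$, $1\le i,k\le3N$, is a section of a convolution with a unimodular symbol, so $\|T\|\le1$. Give $\mathbb R^{3N}\times\mathbb R^{3N}$ the coordinate order and the norm

$$\|(y,w)\|^2=y^{\mathsf T}y+w^{\mathsf T}w-2\theta\,w^{\mathsf T}Ty.$$

This is a $c$-lattice with $c^2=2/(1-\theta)$, for every $N$. For small $\tau,\varepsilon>0$ let $t_j=\tau^j$ and $C=\{|y_i|\le\varepsilon t_i,\ w_i\ge0\text{ for all }i\}$. Define $z$ and $h$ by

$$\langle z,(y,w)\rangle=-\sum_i\tau^{i-1/2}w_i,\qquad\langle h,(y,w)\rangle=\kappa\sum_i(y_i+w_i),\qquad\kappa^2=\frac{1-\theta}{6N}.$$

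Then $P_C(z)=0$ and $\|h\|\le1$. For $N<j\le2N$, the quotient $\delta_j=P_C(z+t_jh)/t_j$ minimizes

$$\tfrac12\|(y,w)-h\|^2+\sum_i\tau^{i-j-1/2}w_i\qquad\text{subject to}\quad|y_i|\le\varepsilon\tau^{i-j},\quad w\ge0.$$

Drop the bound on $y_j$ and let $\tau\to0$. The minimizer tends to the projection of $h$ onto the set where $y_i=0$ for $i>j$, $w_i=0$ for $i\le j$, and $w\ge0$. The remaining entries $T_{ki}$, with $i\le j<k$, are positive. The Neumann series shows that the stationary point is positive, so it is the minimizer. The same series gives

$$y_j\ge\kappa\big((\mathrm{Id}-\theta H)^{-1}\mathbf 1\big)_0,\qquad H=\Big(\frac1{\pi(l+m+\frac12)}\Big)_{0\le l,m<N}.$$

Let $u_m=\Gamma(m+1-s)/m!=O(m^{-s})$. Integrating $\sum_mu_m\xi^m=\Gamma(1-s)(1-\xi)^{s-1}$ against $\xi^{l-s}$ over $(0,1)$ yields

$$\sum_{m\ge0}\frac{u_m}{l+m+1-s}=\frac\pi\theta\,u_l.$$

Since $1-s>1/2$, the vector $u=(u_m)_{m<N}$ satisfies $u\le\theta Hu+O(N^{-s})\mathbf 1$. Hence $y_j\ge2\kappa_sN^{s-1/2}$, where $\kappa_s>0$ depends only on $s$.

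Take $\varepsilon=\kappa_sN^{s-1/2}$. For small $\tau$ the dropped bound must be active at $\delta_j$, so all elements of $I_j$ have $y_j=0$. Thus $E(z,z+t_jh)\ge(1-\theta)^{1/2}\varepsilon t_j$ on $N$ scales. Letting $N\to\infty$ gives $p(c)\ge2/(1-2s)$.

The strip problem of [19, Section 5] is posed in $W^{2,2}$, and general semicontinuous obstacles are allowed there. The last example shows that semismoothness can fail in this generality. Polygons with accumulating vertices were used for a related purpose by Shapiro [21].

**Example 4.9** Let $X=W^{2,2}[-1,1]$ with $\|x\|^2=\|x''\|_2^2+x(-1)^2+x(1)^2$. Let $Ax=(x(-1),x(1))$, $x^0=0$, $\mu=0$ and $b=(-1,-1)$. Let $\phi$ be the polygon that interpolates $-2\xi^2$ on $S=\{-1,0\}\cup\{2^{-j}\mid j\ge0\}$, and let $C=\{x\ge\phi\}$. An upper obstacle $\psi\equiv1$ would be inactive in what follows.

The function $A^*\lambda$ is affine. The representer $k_\xi$ of evaluation at $\xi$ is concave, because $-k_\xi''$ is the Dirichlet Green function of $-d^2/d\xi^2$. The map $\xi\mapsto k_\xi$ is continuous into $C^2$ and continuously differentiable into $X$. The projection of $A^*\lambda$ onto $\{x\ge\phi\text{ on }S\}$ has the form $A^*\lambda+\int k_\xi\,d\nu$, where $\nu\ge0$ is carried by the contact points in $S$. This function is concave. It therefore lies in $C$ and equals $x(\lambda)$.

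The solution is $x^*(\xi)=(|\xi|^3-3\xi^2)/2$, which equals $A^*\lambda^*+6k_0$ for a suitable $\lambda^*$. Let $u=(1,-1)$, so that $h=A^*u$ is the function $-\xi$, and let $x_t=x(\lambda^*+tu)$. As $t\downarrow0$, the contact points tend to $0$ and the mass of $\nu$ tends to $6$. Hence $x_t\to x^*$ in $C^2$, and $x_t+2\xi^2$ is strictly convex for small $t$. So the contact set in $S$ consists of one point or of two neighbouring points.

The point $0$ is not among them. Otherwise $x_t'(0)\ge0$, and $0$ would be the only contact point. Then $x_t(0)=0$ would force $x_t=x^*+th$, whose derivative at $0$ is $-t$.

Both kinds of contact occur on open subintervals of every small interval $(0,t_0)$. Indeed, the sets of $t$ where $\nu(\{2^{-j}\})>0$ are open proper subsets that cover $(0,t_0)$, so two of them meet. The sets of $t$ with a given pair of contact points are proper, disjoint, relatively closed and locally finite, so they cannot cover $(0,t_0)$.

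On an interval where the contact set is constant,

$$\frac d{dt}\,u^{\mathsf T}F(\lambda^*+tu)=\operatorname{dist}\big(h,\operatorname{span}\{k_\xi\mid\xi\text{ a contact point}\}\big)^2.$$

Along single contacts this tends to $\|h\|^2$, since $h(0)=0$. Along double contacts it tends to the squared distance from $h$ to $\operatorname{span}\{k_0,\partial_\xi k_\xi|_{\xi=0}\}$. This is smaller, since $h'(0)\ne0$. Semismoothness at $\lambda^*$ would force a single limit [20]. Hence $F$ is not semismooth at the solution, although $\phi$ is concave and Lipschitz and the data lie strictly above it.

## 5 Open Problems

The exponent obtained from the proof of Theorem 3.7 is very large, so (18) describes the type of convergence and is not a practical iteration count. Example 4.8 shows that $p(c)$ grows at least linearly in $c$. We do not know its true growth, or the best dependence of $\gamma$ on $n$.

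Our argument does not cover polyhedra with dependent normals, or bounds on the function values in $W^{2,2}$. Example 4.9 shows that the second case requires conditions on the obstacles. For the first, it would be useful to have a geometric constant that replaces $c$ and decides which families of polyhedra admit a uniform count of scales.

Finally, Lemma 3.2 compares optimal values and thus uses the symmetry of the scalar product. A substitute for that lemma would be the main step towards the same estimate for variational inequalities with a nonsymmetric coercive operator.

## References

[1] A. Alphonse, C. Christof, M. Hintermüller, and I. P. A. Papadopoulos, *A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities*, arXiv:2409.19637.

[2] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal. 97 (1991), pp. 351–360.

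[3] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, arXiv:2112.12018.

[4] C. Christof and G. Wachsmuth, *Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems*, arXiv:2308.15289.

[5] F. Deutsch, W. Li, and J. D. Ward, *A dual approach to constrained interpolation from a convex subset of Hilbert space*, J. Approx. Theory 90 (1997), pp. 385–414.

[6] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551.

[7] A. L. Dontchev, H.-D. Qi, and L. Qi, *Convergence of Newton's method for convex best interpolation*, Numer. Math. 87 (2001), pp. 435–456.

[8] A. L. Dontchev, H.-D. Qi, and L. Qi, *Quadratic convergence of Newton's method for convex interpolation and smoothing*, Constr. Approx. 19 (2003), pp. 123–143.

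[9] J. Han and D. Sun, *Newton and quasi-Newton methods for normal maps with polyhedral sets*, J. Optim. Theory Appl. 94 (1997), pp. 659–676.

[10] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan 29 (1977), pp. 615–631.

[11] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program. 101 (2004), pp. 151–184.

[12] L. D. Irvine, S. P. Marin, and P. W. Smith, *Constrained interpolation and smoothing*, Constr. Approx. 2 (1986), pp. 129–151.

[13] B. Kummer, *Newton's method for nondifferentiable functions*, in Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

[14] C. A. Micchelli and F. I. Utreras, *Smoothing and interpolation in a convex subset of a Hilbert space*, SIAM J. Sci. Statist. Comput. 9 (1988), pp. 728–747.

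[15] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. 22 (1976), pp. 130–185.

[16] *Minimax-optimal root finding for monotone concave functions*, preprint, arXiv:2612.46638.

[17] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[18] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975), pp. 326–350.

[19] H.-D. Qi, *Some theoretical aspects on Newton's method for constrained best interpolation*, manuscript, University of Southampton, 2004.

[20] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program. 58 (1993), pp. 353–367.

[21] A. Shapiro, *Directionally nondifferentiable metric projection*, J. Optim. Theory Appl. 81 (1994), pp. 203–204.

[22] G. Wachsmuth, *A guided tour of polyhedric sets*, J. Convex Anal. 26 (2019), pp. 153–188.
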